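# EXACT MINIMIZATION OF A SEPARATED LARGEST EIGENVALUE OF BOUNDED MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(x)$ be a real symmetric matrix of order $n$ which depends affinely on $x\in\Re^m$. Suppose that its largest eigenvalue has a minimizer in a given ball, and that at this minimizer the first and $(t+1)$st eigenvalues differ by at least $\gamma>0$. We give a Newton-type algorithm which finds the minimum value to within $\epsilon$. For each fixed $t$, and data scaled to unit size, the number of arithmetic operations is polynomial in $n$, $m$, $\log(1/\gamma)$ and $\log\log(1/\epsilon)$. The algorithm is told neither $t$ nor $\gamma$, and no uniqueness, nondegeneracy, strict complementarity or second-order condition is assumed. Consequently, if $t$ is fixed and the data, the radius and $\gamma$ are rational numbers written in binary, the sign of the minimum can be found exactly with polynomially many unit-cost arithmetic operations. This decision problem is shown to be polynomial-time equivalent to PosSLP, even for $t=1$. The main step is a proof that, within a ball whose radius is set by the gap, the sublevel sets move appreciably only near a limited number of scales. That number is bounded in terms of $m$ and $t$ alone.

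**Key words.** multiple eigenvalues, Newton's method, semidefinite programming, arithmetic complexity

**AMS subject classifications.** 15A18, 65K10, 68Q25, 90C22

## 1. Introduction.

Let $A_0,\dots,A_m$ be real symmetric matrices of order $n$, and let $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ be the eigenvalues of $A(x)=A_0+\sum_k x_kA_k$. We consider the problem

$$\phi^*=\min_{x\in\Re^m}\phi(x),\qquad \phi(x)=\lambda_1(x),\tag{1.1}$$

and assume that we are given a number $R>0$ such that some minimizer $x^*$ has $\|x^*\|\le R$. We measure the size of the data by

$$\alpha=|A_0|+R\sum_{k\ge1}|A_k|>0,$$

where $|A_k|$ is the sum of the absolute values of the entries of $A_k$.

Ellipsoid and interior-point methods solve (1.1) at a cost proportional to $\log(1/\epsilon)$. This is not enough for an exact answer, since with rational data $\phi^*$ can be nonzero and doubly exponentially small. To decide by approximation whether $A(x)\preceq0$ is solvable, one wants a cost governed by $\log\log(1/\epsilon)$, which is the rate of Newton's method.

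A Newton method for (1.1) was proposed by Overton [12]. Its local quadratic convergence was proved by Overton and Womersley [13] and, independently, by Shapiro and Fan [17]. The theorem in [13] covers nonlinear $A$ as well. It requires that the multiplicity $t$ of $\lambda_1(x^*)$ be known, that $t(t+1)/2$ linearized constraints be independent, and that a reduced Hessian be positive definite. Such conditions can fail in very small examples. Take

$$A(x)=\mathrm{Diag}\left(\begin{bmatrix}0&x_2\\x_2&-1\end{bmatrix},\begin{bmatrix}-x_2&x_1\\x_1&-1\end{bmatrix}\right).$$

The only minimizer is $0$, where the eigenvalues are $0,0,-1,-1$, but $0\le\phi(x_1,x_1^2)\le x_1^4$.

Much later work has improved on these theorems. Oustry [11] combined the local method with a globally convergent one. Kanzow and Nagel [8] and Bao, Ding, Feng and Li [3] obtain quadratic convergence without strict complementarity, under other regularity conditions. Mohammad-Nezhad, Sampourmahani and Terlaky [10] obtain a doubly logarithmic bound for the final phase of an interior-point method, under a regularity condition on its predictor. In all these results the fast phase begins in a neighborhood which depends on the instance, and the cost of reaching it is not bounded by a polynomial.

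Exact algorithms have been studied separately. Porkolab and Khachiyan [14] showed that semidefinite feasibility is solvable in polynomial time when $m$ or $n$ is fixed; see also [7]. Tang and Lim [18] prove a polynomial bound in expectation for randomly perturbed data. In the worst case no polynomial algorithm is known, even with unit-cost arithmetic. Upper bounds of other kinds are given by Ramana [15] and Meiburg [9]. Tarasov and Vyalyi [19] showed that the problem is at least as hard as PosSLP, the problem of deciding whether an integer given by a straight-line program is positive [1].

The purpose of this paper is to show that the multiplicity is a third parameter, after $m$ and $n$, which makes the problem tractable, provided that the gap below the multiple eigenvalue is not too small. Suppose that

$$\lambda_1(x^*)-\lambda_{t+1}(x^*)\ge\gamma>0.\tag{1.2}$$

We prove (Theorem 6) that (1.1) can be solved to within $\epsilon$ in

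$$(2mt)^{O(t^2)}\,\bigl\{\,n\,\log(2+\alpha/\gamma)\,\log\log(4+\alpha/\epsilon)\bigr\}^{O(1)}\tag{1.3}$$

arithmetic operations. The implied constants are absolute, and the algorithm needs neither $t$ nor $\gamma$. We then show (Theorem 7) that, for each fixed $t$, with the data, $R$ and $\gamma$ written in binary, deciding whether $\phi^*\le0$ is equivalent to PosSLP. As far as we know, when $m$ and $n$ both vary, no such upper bound was available even for $t=1$. The results concern affine $A$ and exact arithmetic, and we make no claim of practical efficiency.

Our starting point is an observation of M. K. H. Fan recorded in [13, Theorem 4]: for affine $A$, the $t\times t$ matrix of second-order terms is positive semi-definite. In [13] this matrix is paired with a multiplier estimate to form a Hessian. We keep it as a matrix. The error of the resulting quadratic model is then small *relative to the second-order term itself*, however ill-conditioned that term may be.

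Several other ideas have precedents. Quadratically constrained subproblems are used for degenerate problems in [2]. Systems with a fixed number of quadratic constraints were shown to be tractable in [4], and a doubly logarithmic bound for the trust-region problem is due to Ye [22]. The principle that a path of solutions has few curved parts, separated by stretches which can be crossed quickly, is due to Vavasis and Ye [20] in linear programming. Minimization over a small ball is used as a subroutine in [6].

## 2. Notation and Tools.

As in [13], $[A_x\Delta x]$ is the derivative of $A$ in the direction $\Delta x$, and $U\bullet V=\mathrm{tr}\,UV$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for the logarithm to base 2. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. We allow $t=n$ in (1.2), with $\gamma=\infty$.

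We use three published results. The first two concern a formula $\exists w\in\Re^k\ \Psi(w,\xi)$, where $\Psi$ is a conjunction of $s$ polynomial equations and inequalities of degree at most $b\ge2$.

**(A)** [5, Theorem 14.16]. If $\xi$ has one or two components, the formula is equivalent to a quantifier-free formula involving $(sb)^{O(k)}$ polynomials of degree $b^{O(k)}$. If $\Psi$ has integer coefficients of bit length at most $\beta$, these polynomials have integer coefficients of bit length $\beta b^{O(k)}$. Note that every boundary point of the set defined by the formula is a zero of one of the nonzero polynomials in this list.

**(B)** [16]. If $\xi$ is a scalar and the formula has a unique solution, lying in $[-1,1]$, then this solution can be computed to within $\eta<1$ in $(sb)^{O(k)}\log\log(4/\eta)$ operations.

**(C)** [21]. Given a simplex in $\Re^d$, $d\ge2$, and a half-space whose boundary passes through its centroid, one can compute in $d^{O(1)}$ operations a simplex containing their intersection. Its volume is at most $\exp(-1/\{2(d+1)^2\})$ times that of the original.

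## 3. The Schur Complement Formulation.

Sections 3–5 treat a local problem. Let $E(y)$ be a symmetric matrix of order $n$, affine in $y\in\Re^d$ with $d\ge2$. Partition it into blocks $E_{ij}$, with $E_{11}$ of order $t$. Given a unit vector $c$, consider

$$\min\ c^Ty\quad\text{subject to}\quad E(y)\succeq0,\quad\|y\|\le1/32.\tag{3.1}$$

We make two assumptions. The first expresses the gap:

$$E_{22}(0)\succ0,\qquad \pm[\{E_{22}\}_y\Delta]\preceq\tfrac12\|\Delta\|E_{22}(0)\quad\text{for all }\Delta.\tag{3.2}$$

The second is that we know $y^0$ and $\sigma>0$ such that

$$E(y)\succ0\ \text{ and }\ \|y\|<1/32\qquad\text{whenever }\|y-y^0\|\le\sigma.\tag{3.3}$$

Let $\mathcal K$ be the feasible set, which has diameter at most $1/16$, and define the error $e(y)=c^Ty-\min_{y'\in\mathcal K}c^Ty'$.

To treat the two constraints together, introduce the block diagonal matrices

$$Z=\mathrm{Diag}(E_{11},32^{-2}),\qquad B=\mathrm{Diag}(E_{21},y),\qquad C=\mathrm{Diag}(E_{22},I).$$

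If $\|y\|\le1$, then (3.2) gives $C(y)\succeq\frac12C(0)\succ0$, and hence

$$\pm[C_y\Delta]\preceq\|\Delta\|\,C(y).\tag{3.4}$$

The Schur complement

$$F=Z-B^TC^{-1}B=\mathrm{Diag}\bigl(E_{11}-E_{21}^TE_{22}^{-1}E_{21},\ 32^{-2}-\|y\|^2\bigr)$$

has order $t+1$, and $\mathcal K$ is the set where $F\succeq0$. Define

$$L_y(\Delta)=[F_y(y)\Delta],\qquad W_y(\Delta)=[B_y\Delta]-[C_y\Delta]C(y)^{-1}B(y),$$

$$M_y(\Delta)=W_y(\Delta)^TC(y)^{-1}W_y(\Delta)\succeq0.$$

The last diagonal entry of $M_y(\Delta)$ is $\|\Delta\|^2$. If $E=\omega I-A(x)$ is written in a basis of eigenvectors at the current point, the leading block of $2M_y$ is the matrix $\widetilde M$ of [13, (5.25)]. No eigenvectors are needed here, however.

THEOREM 1. *The function $F$ is concave in the semi-definite order on the unit ball. For $\|y\|\le1$ and $\|\Delta\|<1$,*

$$F(y+\Delta)=F(y)+L_y(\Delta)-W_y(\Delta)^TC(y+\Delta)^{-1}W_y(\Delta),\tag{3.5}$$

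*and therefore*

$$-\frac{M_y(\Delta)}{1-\|\Delta\|}\ \preceq\ F(y+\Delta)-F(y)-L_y(\Delta)\ \preceq\ -\frac{M_y(\Delta)}{1+\|\Delta\|}.\tag{3.6}$$

*Proof.* Let $P=\begin{bmatrix}Z&B^T\\B&C\end{bmatrix}$. For every vector $v$, the number $v^TF(y)v$ is the minimum over $w$ of the quadratic form of $P(y)$ at $(v,w)$. It is therefore concave in $y$.

Congruence by $\begin{bmatrix}I&0\\-C(y)^{-1}B(y)&I\end{bmatrix}$ does not change the Schur complement of the trailing block. It takes $P(y+\Delta)$ to a matrix whose trailing block is $C(y+\Delta)$, whose lower left block is $W_y(\Delta)$, and whose leading block is $F(y)$ plus a linear function of $\Delta$. That linear function must be the derivative of $F$, which proves (3.5). By (3.4), $C(y+\Delta)$ lies between $(1-\|\Delta\|)C(y)$ and $(1+\|\Delta\|)C(y)$. This gives (3.6). □

Put $\nu=t+2$. Both the algorithm and its analysis use quadratic matrix functions of order $\nu$. The next result reduces them to equations in $\nu(\nu+1)/2$ unknowns, whatever the value of $d$.

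THEOREM 2. *Let $G(u)=N(u)-M(u)$ be a symmetric matrix of order $\nu$, where $u\in\Re^d$, $N$ is affine, and $M$ is homogeneous quadratic. Assume that $M(u)$ is positive semi-definite and nonzero for $u\ne0$, and that $G\succ0$ at some point. For each $b\in\Re^d$, the function $b^Tu-\ln\det G(u)$ has a unique minimizer $\widehat u$ on the set where $G\succ0$, and its Hessian there is positive definite. The matrix $U=G(\widehat u)^{-1}$ satisfies*

$$b^T(\widehat u-u)+U\bullet G(u)\le\nu\qquad\text{for all }u.\tag{3.7}$$

*Moreover, $\widehat u=Y(U)$, where $Y$ is a rational function of degree at most $d$ which does not depend on $N(0)$, and $U$ is the only positive definite solution of*

$$U\,G(Y(U))=I.\tag{3.8}$$

*Proof.* The set where $G\succeq0$ is convex, and it is compact because $\mathrm{tr}\,M$ is a positive definite form. For any $U\succ0$, write

$$U\bullet G(u)=U\bullet N(0)+g(U)^Tu-u^TH(U)u.$$

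Then $g$ and $H$ are linear in $U$, and $H(U)\succ0$. The Hessian of $-\ln\det G$ is at least $2H(G^{-1})$, so the minimizer exists and is unique.

With $U=G(u)^{-1}$, the stationarity condition says that $u$ minimizes the convex quadratic $b^Tu-U\bullet G(u)$. Equivalently,

$$u=Y(U):=\tfrac12H(U)^{-1}\{g(U)-b\}.$$

This minimizing property, together with $U\bullet G(\widehat u)=\nu$, gives (3.7). Conversely, any positive definite solution of (3.8) makes $Y(U)$ a stationary point, which must be $\widehat u$. □

After multiplication by $\{\det H(U)\}^2$, the equations (3.8) are polynomial of degree at most $2d+1$. Their coefficients can be computed by interpolation in $(dt)^{O(t^2)}$ operations. The condition $U\succ0$ says that the leading principal minors are positive. Hence, by (B), if $\|\widehat u\|\le1$ then $\widehat u$ can be computed to within $\eta$, one component at a time, in

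$$(dt)^{O(t^2)}\log\log(4/\eta)\tag{3.9}$$

operations.

## 4. The Sublevel Sets.

By (3.6), a step of length $\rho$ can be optimized with relative error about $\rho$. Convergence will therefore be fast whenever a much better point lies nearby. We show that this is so except near a limited number of values of the error. The function $F$ may have degree of order $n$, but $n$ does not enter the result.

THEOREM 3. *There is a number $D=(dt)^{O(t^2)}$, depending only on $d$ and $t$, with the following property. For every problem (3.1) satisfying (3.2) and (3.3), there is a nonempty set $\Sigma\subset\Re$ of at most $D$ points such that, if $y\in\mathcal K$ and $e(y)=2^{-s}$, then some $y'\in\mathcal K$ satisfies*

$$\|y'-y\|\le q,\qquad e(y')\le q\,e(y),\qquad\text{where}\quad q=2^{-\mathrm{dist}(s,\Sigma)/D}.\tag{4.1}$$

*Proof.* Fix a minimizer $y^*$ and use the variable $u=y-y^*$. For $\delta>0$ and $\|u\|\le\frac12$, let

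$$F_\delta(u)=\mathrm{Diag}\bigl(F(y^*+u),\ \delta-c^Tu\bigr).$$

This is a concave function of order $\nu$. It is positive semi-definite exactly when $y^*+u\in\mathcal K$ and $e(y^*+u)\le\delta$. It is positive definite at points of the segment from $y^*$ to $y^0$ which are close to, but different from, $y^*$. By (3.5),

$$F_\delta(u)=N_\delta(u)-W(u)^T\Gamma(u)^{-1}W(u),\tag{4.2}$$

where

$$N_\delta(u)=\mathrm{Diag}\bigl(F(y^*)+L_{y^*}(u),\ \delta-c^Tu\bigr),\qquad \Gamma(u)=C(y^*)^{-1/2}C(y^*+u)C(y^*)^{-1/2},$$

and $W(u)$ is $C(y^*)^{-1/2}W_{y^*}(u)$ with a zero column appended. We have $N_\delta(0)\succeq0$ and $\Gamma(0)=I$, and (3.4) gives $\|\Gamma(u)-\Gamma(u')\|\le\|u-u'\|$. Thus, with $M=W^TW$,

$$N_\delta(u)-2M(u)\preceq F_\delta(u)\preceq N_\delta(u)-\tfrac23M(u).\tag{4.3}$$

*Step 1: a scaling for each sublevel set.* Apply Theorem 2 to $G_\delta=N_\delta-\frac12M$, with $b=0$. Denote the minimizer by $u_\delta$, and put $T_\delta=G_\delta(u_\delta)^{-1/2}$. By the implicit function theorem, $T_\delta$ is continuous in $\delta$.

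If $F_\delta(u)\succeq0$, then (4.3) gives $N_\delta(u)\succeq\frac23M(u)$, so $G_\delta(u)\succeq\frac14N_\delta(u)\succeq0$. By (3.7), the trace of $T_\delta N_\delta(u)T_\delta$ is at most $4\nu$. Therefore

$$\|T_\delta N_\delta(u)T_\delta\|_F\le4\nu,\qquad\|W(u)T_\delta\|_F^2\le6\nu.\tag{4.4}$$

The diagonal entry of $G_\delta(u)$ which comes from the ball constraint is $32^{-2}+\|y^*\|^2-\frac12\|u+2y^*\|^2$. It is positive at $u_\delta$, so $\|u_\delta\|\le1/8$. Put $v_\delta=u_\delta/8$. From (4.3) and $N_\delta(0)\succeq0$ we obtain

$$F_\delta(v_\delta)\succeq\tfrac18N_\delta(u_\delta)-\tfrac1{32}M(u_\delta)\succeq\tfrac18G_\delta(u_\delta),$$

that is,

$$T_\delta F_\delta(v_\delta)T_\delta\succeq\tfrac18I.\tag{4.5}$$

*Step 2: an algebraic curve of subspaces.* Let $\mathcal L_\delta$ be the range of the linear map

$$(h,u)\mapsto\bigl(h,\ u,\ T_\delta\{N_\delta(u)+(h-1)N_\delta(0)\}T_\delta,\ W(u)T_\delta\bigr),$$

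the matrix components being given the Frobenius norm. The columns of all the matrices $W(u)$ span a space of dimension at most $d\nu$. Hence all the $\mathcal L_\delta$ lie in one Euclidean space, of dimension $p\le1+d+\nu^2+d\nu^2$. Fix an orthonormal basis of that space, and let $K$ be the matrix of the map above. Its entries are polynomials of degree at most 3 in $(\delta,T_\delta)$, and $K^TK\succeq I$.

The orthogonal projector onto $\mathcal L_\delta$ is $\Pi_\delta=K(K^TK)^{-1}K^T$. Each entry of $\Pi_\delta$ is a continuous function $f:(0,\infty)\to[-1,1]$. By Theorem 2, its graph is the set of $(\delta,\xi)$, with $\delta>0$, for which there exists a symmetric $T\succ0$ such that

- $U=T^2$ satisfies (3.8) for $G_\delta$, and
- $\xi$ is the corresponding entry of $K(K^TK)^{-1}K^T$.

After clearing denominators, this formula has $O(\nu^2)$ quantified variables and $O(\nu^2)$ polynomials of degree $O(d+\nu)$. The graph has empty interior. By (A), it lies in the zero set of a nonzero polynomial of degree at most $k=(dt)^{O(t^2)}$.

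Apply the lemma in the Appendix to each entry of $\Pi_\delta$. Let $\Sigma$ be the union of the resulting sets and $\{0\}$, so that $|\Sigma|\le p^2k^6+1$. Given $s$, put

$$\ell=\mathrm{dist}(s,\Sigma),\qquad\delta=2^{-s},\qquad\delta'=2^{-s-\ell/2}.$$

The interval $[s,s+\ell/2]$ is at distance at least $\ell/2$ from $\Sigma$, so

$$\|\Pi_\delta-\Pi_{\delta'}\|\le\beta:=16pk^2\,2^{-\ell/(2k)}.\tag{4.6}$$

*Step 3: moving a point to the lower level.* Let $y\in\mathcal K$ have $e(y)=\delta$, and put $u=y-y^*$. Suppose that $\theta:=24000\nu^3\beta\le1$. The point

$$w=\bigl(1,\ u,\ T_\delta N_\delta(u)T_\delta,\ W(u)T_\delta\bigr)\in\mathcal L_\delta$$

has norm at most $5\nu$, by (4.4). By (4.6), $\Pi_{\delta'}w$ is within $5\nu\beta$ of $w$. Divide it by its first component, which exceeds $\frac12$. We obtain a point

$$w'=\bigl(1,\ u',\ T_{\delta'}N_{\delta'}(u')T_{\delta'},\ W(u')T_{\delta'}\bigr)\in\mathcal L_{\delta'}$$

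with

$$\|w'-w\|\le2(5\nu\beta+25\nu^2\beta)\le60\nu^2\beta\le\tfrac14.$$

Consider the function $\Phi(1,u,N,W)=N-W^T\Gamma(u)^{-1}W$, which does not depend on $\delta$. Both $w$ and $w'$ lie in the convex region $\|u\|\le\frac12$, $\|W\|\le3\sqrt\nu$. In this region $\|\Gamma^{-1}\|\le2$, so $\Phi$ has Lipschitz constant at most $1+12\sqrt\nu+36\nu\le49\nu$. By (4.2), $\Phi(w)=T_\delta F_\delta(u)T_\delta\succeq0$. Hence

$$T_{\delta'}F_{\delta'}(u')T_{\delta'}=\Phi(w')\succeq-3000\nu^3\beta I=-\tfrac18\theta I.$$

Let $u''=(1-\theta)u'+\theta v_{\delta'}$. Concavity and (4.5) give $F_{\delta'}(u'')\succeq0$. Thus $y'=y^*+u''$ belongs to $\mathcal K$, and

$$e(y')\le2^{-\ell/2}e(y),\qquad\|y'-y\|\le60\nu^2\beta+\theta\bigl(\tfrac12+\tfrac1{64}\bigr)\le\theta.$$

Finally, $\theta=c_1 2^{-\ell/(2k)}$ with $c_1=384000\nu^3pk^2$. Choose $D\ge\max\{p^2k^6+1,\ k\log c_1\}$, using the upper bound for $p$; then $D\ge4k$. If $\ell\ge4D$, we have $\theta\le2^{-\ell/(4k)}\le q\le1$, and (4.1) follows. If $\ell<4D$, then $q>1/16$, and $y'=y^*$ satisfies (4.1). □

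## 5. The Local Case.

The set $\Sigma$ is unknown, so the right step length is unknown as well. It is enough to try a doubly exponential sequence of lengths. Given $0<\epsilon<1$, put $\eta=\epsilon/16$ and $\rho_j=2^{-2^j}$ for $j=2,\dots,J$, where $J$ is the first index with $\rho_J\le\eta$.

ITERATION 1. *Start with $y=y^0$.*

1. *For $j=2,\dots,J$, define*
$$G_j(\Delta)=\mathrm{Diag}\Bigl(F(y)+L_y(\Delta)-\frac{M_y(\Delta)}{1-\rho_j},\ \ \rho_j^2-\|\Delta\|^2\Bigr).$$
*Let $\Delta_j$ minimize $\nu\eta^{-1}c^T\Delta-\ln\det G_j(\Delta)$, and compute $\widetilde\Delta_j$ with $\|\widetilde\Delta_j-\Delta_j\|\le\eta\sigma/2$.*
2. *Choose an index $j$ for which $c^T\widetilde\Delta_j$ is least, and set $\overline y=(1-\eta)(y+\widetilde\Delta_j)+\eta y^0$.*
3. *Replace $y$ by $\overline y$ and return to Step 1.*

THEOREM 4. *Assume (3.2) and (3.3). All points generated by Iteration 1 satisfy $F(y)\succ0$. From step number*

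$$(dt)^{O(t^2)}\log\log(4/\epsilon)\tag{5.1}$$

*onward they satisfy $e(y)\le\epsilon$. This bound is independent of $n$, $\sigma$ and the data. Each step takes $n^{O(1)}(dt)^{O(t^2)}\{\log\log(4/(\sigma\epsilon))\}^2$ operations.*

*Proof.* Suppose that $F(y)\succ0$. Then $G_j(0)\succ0$, so Theorem 2 applies, and (3.9) gives the cost of a step. The left inequality in (3.6) shows that $y+\Delta_j\in\mathcal K$. We may write

$$\overline y=(1-\eta)(y+\Delta_j)+\eta y^1,\qquad\|y^1-y^0\|\le\sigma/2.$$

By (3.3) and concavity, $F(\overline y)\succ0$.

Now let $j$ be any index, write $\rho=\rho_j$, and suppose that $y'=y+\Delta\in\mathcal K$ with $\|\Delta\|\le\rho$. Put $\theta=(1-\rho)/(1+\rho)$. By the right inequality in (3.6),

$$F(y)+L_y(\theta\Delta)-\frac{M_y(\theta\Delta)}{1-\rho}=(1-\theta)F(y)+\theta\Bigl\{F(y)+L_y(\Delta)-\frac{M_y(\Delta)}{1+\rho}\Bigr\}\succeq0.$$

Thus $G_j(\theta\Delta)\succeq0$, and (3.7) gives $c^T\Delta_j\le\theta c^T\Delta+\eta$. The rounding in Step 1 and the averaging in Step 2 together add at most $\eta$ to the objective. Since $1-\theta\le2\rho_j$, we obtain

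$$e(\overline y)\le2\rho_j\,e(y)+e(y')+\epsilon/8.\tag{5.2}$$

Take $j=2$, so that $\rho_j=1/16$, and let $y'$ be a minimizer. Then (5.2) shows that $e(y)\le\epsilon$ implies $e(\overline y)\le\epsilon$, and that otherwise $e(\overline y)\le e(y)/4$.

It remains to count the steps with $e(\overline y)>\epsilon$. For such a step write

$$e(y)=2^{-s},\qquad e(\overline y)=2^{-\overline s},\qquad\ell=\mathrm{dist}(s,\Sigma).$$

Suppose that $\ell\ge8D$. Take $y'$ and $q$ from Theorem 3, and let $j\le J$ be the largest index with $\rho_j\ge q$. By (5.2), $e(\overline y)\le3\rho_je(y)+\epsilon/8$. If $j=J$ this is at most $\epsilon$, contrary to assumption. Hence $\rho_j^2=\rho_{j+1}<q$, and so $e(\overline y)\le4\sqrt q\,e(y)$. This gives $\overline s-s\ge\ell/(2D)-2\ge\ell/(4D)$. In all cases, therefore,

$$\overline s-s\ge\max\{2,\ \ell/(4D)\}.\tag{5.3}$$

Since $0\le s<\overline s\le\log(1/\epsilon)$, we must have $\ell\le4D\log(1/\epsilon)$. Group the steps according to the point of $\Sigma$ nearest to $s$. By (5.3), each group contains at most one step with $\ell<1$, and at most $2(4D+1)$ steps with $2^i\le\ell<2^{i+1}$ for each $i\ge0$. The total is $O\bigl(D^2\log\{4D\log(4/\epsilon)\}\bigr)$, which is of the form (5.1). □

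By *solving* (3.1) we shall mean running Iteration 1 for the number of steps given by (5.1).

## 6. The General Case.

We return to (1.1). Replace $A(x)$ by $A(Rx)/\alpha$, and divide $\gamma$ and $\epsilon$ by $\alpha$. We may then assume that $\sum_{k\ge0}\|A_k\|\le1$, $\|x^*\|\le1$ and $\epsilon<1$. Put

$$d=m+1,\qquad y=(x,\omega),\qquad c^Ty=\omega,\qquad E(y)=\omega I-A(x),\qquad y^*=(x^*,\phi^*).$$

Then $y^*$ minimizes $c^Ty$ subject to $E(y)\succeq0$. Also $\|y^*\|\le\sqrt2$ and $\|[E_y\Delta]\|\le2\|\Delta\|$.

An ordinary cutting-plane method need not come close to $y^*$, because its cuts can make the remaining region thin without making it small. We use Theorem 4 to produce cuts which all preserve a fixed ball about $y^*$. The iteration has two trial parameters, $t$ and $0<r\le1/64$. Put

$$\epsilon_1=\epsilon r/8,\qquad\epsilon_2=\epsilon_1r^2/16.$$

To *cut by* a nonzero matrix $U\succeq0$ at $z$ means to use the half-space $U\bullet E(y)\ge U\bullet E(z)$.

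ITERATION 2. *Start with the simplex $\{y:\ y_i\ge-2,\ \sum_iy_i\le2d\}$. Let $z$ be the centroid of the current simplex. Go through the following steps until a half-space is specified, update the simplex by (C), and repeat.*

1. *If $\|z\|>2$, use the half-space $z^T(y-z)\le0$.*
2. *If $E(z)+\frac r4I$ is not positive definite, find by Gaussian elimination a vector $v\ne0$ with $v^TE(z)v\le-\frac r4\|v\|^2$, and cut by $vv^T$.*
3. *Put $z^0=z+\frac r2c$ and $X=E(z^0)^{-1}$. Perform $t$ steps of symmetric elimination on $X$, pivoting each time on the largest diagonal entry. Let $E_{22}$ be the principal submatrix of $E$ on the remaining indices. If $\mathrm{tr}\,E_{22}(z^0)^{-1}>1/(300r)$, cut by $X$.*
4. *For $i=1,2$, compute by Iteration 1 a feasible point $y^i$ which minimizes $c^Ty$ to within $\epsilon_2$, subject to $E(y)\succeq0$ and $\|y-z\|\le ir$.*
5. *If $c^T(y^1-y^2)\le\epsilon_1$, stop and return $y^1$. Otherwise use the half-space $(y^1-z)^T(y-z)\ge0$.*

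THEOREM 5. *Step 4 can be carried out whenever it is reached. If Iteration 2 returns $(\overline x,\overline\omega)$, then, whatever $t$ and $r$ may be,*

$$\phi^*\le\phi(\overline x)\le\overline\omega\le\phi^*+\epsilon.\tag{6.1}$$

*If (1.2) holds and*

$$r\le\gamma/(450\,n^24^{t+1}),\tag{6.2}$$

*then it stops after at most $2d(d+1)^2\ln(32d^2/r)$ cuts.*

*Proof.* When Step 4 is reached, $E_{22}(z^0)\succeq300rI$, so $E_{22}(z)\succeq299rI$. The substitution $y=z+32ir\,\widehat y$ puts the problem in the form (3.1). The derivative of $E_{22}$ with respect to $\widehat y$ has norm at most $128r$, so (3.2) holds. Since $E(z^0)\succ\frac r4I$, we have $E\succ0$ on the ball of radius $r/8$ about $z^0$. Thus (3.3) holds with $\sigma=1/512$. As $32ir\le1$, it suffices to solve the scaled problem to within $\epsilon_2$.

Note that $\|y^1-y^*\|\le4$. The point $y^1+\frac r4(y^*-y^1)$ satisfies $E\succeq0$ and lies within $2r$ of $z$. If the iteration stops, it follows that

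$$\tfrac r4\,c^T(y^1-y^*)\le c^T(y^1-y^2)+\epsilon_2\le2\epsilon_1.$$

This proves (6.1).

Now assume (1.2) and (6.2), and let $\mathcal B$ be the ball of radius $r/16$ about $y^*$. On $\mathcal B$ we have $E(y)\succeq E(y^*)-\frac r8I$. We claim that every half-space used contains $\mathcal B$. This is clear for Steps 1 and 2.

Consider Step 3, which can produce a cut only if $t<n$. The Schur complement left after $t$ eliminations is $E_{22}(z^0)^{-1}$. If $\pi$ is the next pivot, this matrix has trace at most $n\pi$. The principal submatrix of $X$ on the first $t+1$ pivots factors as $S\Lambda S^T$, where $\Lambda$ is diagonal with entries at least $\pi$, and $S$ is unit triangular with entries bounded by one. Therefore $\|S^{-1}\|^2\le4^{t+1}$. By interlacing, the $(t+1)$st largest eigenvalue of $X$ is at least

$$\pi/4^{t+1}>1/(300\,rn\,4^{t+1})\ge3n/(2\gamma).$$

The matrix $E(y^*)$ is positive semi-definite and has $n-t$ eigenvalues of size at least $\gamma$. By interlacing again, $X\bullet E(y^*)\ge3n/2$. Since $\mathrm{tr}\,X\le4n/r$, every $y\in\mathcal B$ satisfies

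$$X\bullet E(y)\ge n=X\bullet E(z^0)\ge X\bullet E(z).$$

If Step 5 produces a cut, then $c^T(y^1-y^*)>\epsilon_1$. Put $\theta=r^2/16$. The point $y^1+\theta(y^*-y^1)$ satisfies $E\succeq0$ and improves on $y^1$ by more than $\epsilon_2$. It must therefore lie outside the ball of radius $r$ about $z$. With $g=y^1-z$, this gives

$$r^2<\|g+\theta(y^*-y^1)\|^2\le(1-2\theta)r^2+2\theta g^T(y^*-z)+16\theta^2.$$

Thus $g^T(y^*-z)>r^2/2$. Since $\|g\|\le r$, we have $g^T(y-z)>0$ on $\mathcal B$, and the claim is proved.

The first simplex contains $\mathcal B$ and has volume at most $(4d)^d$, while $\mathcal B$ has volume at least $\{r/(8d)\}^d$. The bound on the number of cuts now follows from (C). □

We can now prove the main theorem.

THEOREM 6. *There is an algorithm which takes as input real symmetric $A_0,\dots,A_m$, a bound $R$ on the norm of some minimizer of (1.1), and $\epsilon>0$, and returns $(\overline x,\overline\omega)$ satisfying (6.1). Its number of operations is at most (1.3), simultaneously for every minimizer $x^*$ with $\|x^*\|\le R$ and every pair $t,\gamma$ satisfying (1.2) at $x^*$.*

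*Proof.* Scale the problem as above. For each $t=1,\dots,n$, define a process which runs Iteration 2 with $r=2^{-2^i}$ for $i=3,4,\dots$ in turn. A run is abandoned when it exceeds the number of cuts in Theorem 5. Let the $n$ processes perform one operation each in rotation, and stop when any of them returns a point. By Theorem 5 that point satisfies (6.1).

If (1.2) holds, process $t$ succeeds no later than the first run for which (6.2) holds. All its runs up to that one have $\log(1/r)=O\bigl(t+\log n+\log(2+1/\gamma)\bigr)$. Each run makes $O(d^3\log(d/r))$ cuts, and each cut requires at most two applications of Theorem 4, with accuracy $\epsilon_2=\epsilon r^3/128$. Multiplying these bounds, allowing a factor $n$ for the rotation, and undoing the scaling gives (1.3). □

## 7. Exact Solution.

For fixed $t\ge1$, let $\mathcal E_t$ be the following promise problem. The input consists of rational $A_0,\dots,A_m$, $R$ and $\gamma$, written in binary, such that some minimizer with $\|x^*\|\le R$ satisfies (1.2). The question is whether $\phi^*\le0$, or equivalently whether $A(x)\preceq0$ has a solution.

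THEOREM 7. *For each fixed $t\ge1$, the problem $\mathcal E_t$ can be solved, and the sign of $\phi^*$ determined, with a number of operations polynomial in the length of the input. Moreover, $\mathcal E_t$ is polynomial-time Turing equivalent to PosSLP.*

*Proof.* Let $b$ be the length of the input. The number $\phi^*$ is the left endpoint of the set of $\omega$ for which there exists $x$ with $\|x\|^2\le R^2$ and $\omega I-A(x)\succeq0$. The last condition is a sign condition on the coefficients of the characteristic polynomial. By (A), $\phi^*$ is a zero of a nonzero integer polynomial whose coefficients have bit length $2^{b^{O(1)}}$.

By Cauchy's bound, $b^{O(1)}$ squarings of $\frac12$ therefore produce an $\epsilon$ such that either $\phi^*=0$ or $|\phi^*|>2\epsilon$. For this $\epsilon$, the bound (1.3) is polynomial in $b$. The value $\phi^*$ is negative if $\overline\omega<0$, zero if $0\le\overline\omega\le\epsilon$, and positive otherwise. A computation of polynomial length on rational inputs can be simulated in polynomial time with a PosSLP oracle [1].

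For the converse it suffices to treat $t=1$. We are given a straight-line program using $+,-,\times$ and the constant 1. Represent each of its values as a quotient with positive denominator, by the rules

$$\frac pq\cdot\frac{p'}{q'}=\frac{pp'}{qq'},\qquad\frac pq\pm\frac{p'}{q'}=\frac{(pq'\pm p'q)/2}{(qq'+0)/2}.$$

We obtain a program with constants $0,1$ and gates $aa'$ and $(a\pm a')/2$. Its values all lie in $[-1,1]$, and its last value has the sign of the given integer.

Encode a value $a$ by the point $z=(1+\mathrm ia)/(1-\mathrm ia)$ of the unit circle. Then $a=\mathrm i(1-z)/(1+z)$ and $|1+z|\ge\sqrt2$. A gate with encoded inputs $z,z'$ has value $p/q$, where $q=(1+z)(1+z')$ and

$$p=-(1-z)(1-z')\qquad\text{or}\qquad p=\tfrac{\mathrm i}2\{(1-z)(1+z')\pm(1+z)(1-z')\}.$$

Its encoded output $z''$ satisfies $(q-\mathrm ip)z''=q+\mathrm ip$, and $|q-\mathrm ip|\ge2$. Introducing a variable for the product $zz'$ makes this equation quadratic.

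In this way we obtain complex quadratic polynomials

$$f_l(z)=g_l(z_1,\dots,z_{l-1})\,z_l-h_l(z_1,\dots,z_{l-1}),\qquad l=1,\dots,N,$$

each having coefficients whose moduli sum to at most 16. They have a common zero $\zeta$ with $|\zeta_l|=1$ and $|g_l(\zeta)|\ge1$ for all $l$, and $\mathrm{Im}\,\zeta_N$ has the sign of the given integer.

Let $\theta=(400N)^{-2}$ and identify $\mathbb C^N$ with $\Re^{2N}$. For $x\in\mathbb C^N$, define $A(x)$ to be the symmetric matrix of order $2N+1$ whose quadratic form at $(1,z)$ is

$$\psi_x(z)=\sum_k\theta^k(1-|z_k|^2)+\theta^N\,\mathrm{Im}\,z_N+\mathrm{Re}\sum_lx_lf_l(z).$$

It is affine in $x$, with rational coefficients of polynomial length. For every $x$, its Rayleigh quotient at $(1,\zeta)$ equals

$$\lambda=\theta^N\,\mathrm{Im}\,\zeta_N/(N+1).$$

Hence $\phi\ge\lambda$ everywhere. Note also that $|\lambda|\le\theta^N/2$.

The function $\chi(z)=\psi_x(z)-\lambda(1+\|z\|^2)$ vanishes at $\zeta$. Its gradient vanishes there if

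$$x_kg_k(\zeta)=2(\theta^k+\lambda)\overline{\zeta_k}+\mathrm i\theta^N\delta_{kN}-\sum_{l>k}x_l\frac{\partial f_l(\zeta)}{\partial z_k},\qquad k=1,\dots,N,$$

where $\delta_{kN}$ is the Kronecker symbol. This triangular system has a solution $x^*$, with $|x_k^*|\le4\theta^k+32\sum_{l>k}|x_l^*|$. Downward induction gives $|x_k^*|\le6\theta^k$, so $\|x^*\|\le1$.

For $x=x^*$, the function $u\mapsto\chi(\zeta+u)$ is a quadratic form. Put $S=\sum_k\theta^k|u_k|^2$. Every quadratic monomial $u_ju_k$ arising from $f_l$ has $j+k\le2l-1$, so $\theta^l|u_ju_k|\le\sqrt\theta\,S$. Consequently

$$\chi(\zeta+u)\le-\tfrac12S+96N\sqrt\theta\,S\le-\tfrac14\theta^N\|u\|^2.$$

It follows that $A(x^*)\preceq\lambda I$, so $x^*$ is a minimizer and $\phi^*=\lambda$. It follows too that the trailing block of $A(x^*)-\lambda I$, of order $2N$, is at most $-\frac14\theta^NI$. By interlacing, (1.2) holds with $t=1$ and $\gamma=\theta^N/4$. We have constructed an instance of $\mathcal E_1$, with $R=1$, in which $\phi^*$ has the sign of the given integer. □

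## 8. Concluding Remarks.

Theorem 6 also applies to the semidefinite program of minimizing $c^Tx$ subject to $A(x)\preceq0$. Suppose that this program has a solution $x^*$ with $\|x^*\|\le R$ and $\lambda_{t+1}(x^*)\le-\gamma$. Suppose also that it has a Lagrange multiplier of trace at most $\mu-1$, where $\mu$ is known. Then $x^*$ minimizes

$$c^Tx+\mu\max\{0,\lambda_1(x)\},$$

which is the largest eigenvalue of $\mathrm{Diag}(\mu A(x),0)+(c^Tx)I$. This matrix satisfies (1.2) with $t+1$ and $\mu\gamma$ in place of $t$ and $\gamma$. A minimizer to within $\epsilon$ has $c^Tx\le c^Tx^*+\epsilon$ and $A(x)\preceq\epsilon I$. The number $\mu$ enters the cost only through its double logarithm.

We have not obtained a bound polynomial in $n$, $m$ and $\log\log(\alpha/\epsilon)$ for all problems (1.1). Either of the two obvious improvements of (1.3) would give one. This is clear for a polynomial dependence on $t$, since $t=n$ is allowed.

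The same is true of a doubly logarithmic dependence on $\gamma$, even for $t=1$. To see this, first append to $A(x)$ the block $-2\alpha I+\frac\alpha R\begin{bmatrix}0&x^T\\x&0\end{bmatrix}$, which does not change $\phi$ on the given ball. Let $n$ be the new order, let $w=\sum_je_j\otimes e_j$, and for $\epsilon\le\alpha$ form

$$I\otimes A(x)+(\epsilon/n)\,ww^T.$$

The second eigenvalue of this matrix is at most $\phi(x)$, by interlacing. Its largest eigenvalue lies between $\phi(x)+\epsilon/n$ and $\phi(x)+\epsilon$, as is seen by testing with $v\otimes v$ for a top eigenvector $v$ of $A(x)$. It has a minimizer of norm at most $4R$. Every problem is thus within $\epsilon$ of one with $t=1$ and $\gamma=\epsilon/n$.

It remains open whether the factor $(2mt)^{O(t^2)}$ can be replaced by a function of $t$ times a fixed power of $m$.

## Appendix.

The following estimate was used in Section 4. It is a quantitative form of the Newton polygon argument, with constants which do not depend on the coefficients.

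LEMMA. *Let $f:(0,\infty)\to[-1,1]$ be continuous, and suppose that $Q(\delta,f(\delta))=0$ for all $\delta>0$, where $Q$ is a nonzero real polynomial of degree at most $k$, with $k\ge2$. Then there is a set $\Sigma\subset\Re$ of at most $k^6$ points such that, on any interval at distance at least $\ell$ from $\Sigma$, the oscillation of $s\mapsto f(2^{-s})$ is at most $16k^2\,2^{-\ell/k}$.*

*Proof.* Write $Q(\delta,\xi)=\sum_i\delta^iq_i(\xi)$, omitting the terms which vanish identically. Let $\Xi$ consist of $0$ and all the complex zeros of the $q_i$. Then $|\Xi|\le1+k(k+1)/2\le k^2$.

Suppose that $\xi=f(2^{-s})\notin\Xi$. Let $\zeta$ be a point of $\Xi$ nearest to $\xi$, and put $r=|\xi-\zeta|\in(0,1]$. For every $\zeta'\in\Xi$, the triangle inequality shows that $|\xi-\zeta'|$ is within a factor of 2 of $\max\{r,|\zeta-\zeta'|\}$. Factoring $q_i$, we see that $|q_i(\xi)|$ is within a factor of $2^k$ of $b_ir^{n_i}$, where $b_i>0$ and $0\le n_i\le k$. The numbers $b_i$ and $n_i$ depend only on $\zeta$ and on the position of $r$ among the distances $|\zeta-\zeta'|$. There are at most $k^4$ such cases.

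The terms $2^{-is}q_i(\xi)$ are nonzero and sum to zero, so the two largest in modulus differ by a factor of at most $k$. If their indices are $i\ne j$, then

$$\bigl|-(i-j)s+\log(b_i/b_j)+(n_i-n_j)\log r\bigr|\le2k+\log k\le3k.$$

Let $\Sigma$ consist of the numbers $\log(b_i/b_j)/(i-j)$, over all cases and all pairs of indices. Then $|\Sigma|\le k^6$, and $\mathrm{dist}(s,\Sigma)\le3k+k\log(1/r)$. In other words,

$$\mathrm{dist}\bigl(f(2^{-s}),\Xi\bigr)\le8\cdot2^{-\mathrm{dist}(s,\Sigma)/k},$$

which holds trivially if $\xi\in\Xi$. The image of an interval at distance at least $\ell$ from $\Sigma$ is therefore an interval covered by at most $k^2$ discs of radius $8\cdot2^{-\ell/k}$. □
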